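\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A Sharp Worst-Case Error Exponent for the Fluid Limit of Processor Sharing with Bounded Weights on Remaining Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server is shared in proportion to a weight $w$ of each job's remaining service. Let $w$ be bounded and continuous, with $w(x)\ge c\min(x,1)$ for some $c>0$ and $R=\sup_{0<x\le y}w(x)/w(y)<\infty$. For time-varying Poisson arrivals, job sizes with an exponential moment and an empty start, we show that the Wasserstein error of the fluid approximation at scale $r$ is at most $r^{-1/(R+1)}$, up to logarithms. For every $R$, examples show that no larger exponent holds for all such weights and arrivals. With a constant arrival rate in overload, a suitable smooth weight makes the exponent arbitrarily small.
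\end{abstract}

\section{Weighted Sharing and Its Fluid Approximation}
\label{sec:one}

A single server works at unit speed. When the jobs present have remaining service amounts $X_1,\dots,X_N$, job $i$ is served at rate $w(X_i)/\sum_k w(X_k)$. We call $w$ \emph{admissible} if it is bounded and continuous on $[0,\infty)$, satisfies $w(x)\ge c\min(x,1)$ for some $c>0$, and has
\[
R=R(w)=\sup_{0<x\le y}\frac{w(x)}{w(y)}<\infty .
\]
Thus $R=1$ means that $w$ is nondecreasing. We write $\kappa=(R-1)/(R+1)$.

We consider such queues indexed by $r=1,2,\dots$. Let $\bar\mu^r(t)$ put mass $1/r$ at the remaining service amount of each job present at time $rt$, and let $\bar E^r(t)$ be $1/r$ times the number of arrivals in $(0,rt]$. Write $\langle f,\mu\rangle=\int f\,d\mu$ and $\chi(x)=x$. Measures on $(0,\infty)$ are compared in the Wasserstein distance
\[
d(\mu,\mu')=\int_0^\infty|\mu(y,\infty)-\mu'(y,\infty)|\,dy ,
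\]
which is the supremum of $\langle f,\mu-\mu'\rangle$ over $1$-Lipschitz $f$ with $f(0)=0$. Fix $T,\beta>0$. Our assumptions on the primitives are as follows.
\begin{itemize}
\item[(A1)] $\sup_{t\le T}|\bar E^r(t)-A(t)|=O_P(r^{-1/2})$ for a continuous nondecreasing $A$.
\item[(A2)] Job sizes are i.i.d.\ with a law $\nu$ on $(0,\infty)$, and $\langle e^{\beta\chi},\nu\rangle<\infty$.
\item[(A3)] $\sup_y|\bar\mu^r(0)(y,\infty)-\Theta(y,\infty)|=O_P(r^{-1/2})$ for a possibly zero measure $\Theta$, with $\langle e^{\beta\chi},\Theta\rangle<\infty$ and $\langle e^{\beta\chi},\bar\mu^r(0)\rangle=O_P(1)$.
\end{itemize}
Condition (A1) holds for a renewal process with finite variance, and for Poisson arrivals with rate $\lambda(t/r)$ at time $t$ when $\lambda$ is bounded. The load is unrestricted.

Lu \cite{Lu} studied the fluid limit at critical load, for bounded weights with $w(0)=0$ and $w'>0$ on $[0,\infty)$. These are admissible with $R=1$. The argument there assumes a positive lower bound on the total weight $\langle w,\mu\rangle$ and gives no rate. We ask how accurate the limit is when that lower bound, the criticality and the monotonicity are all dropped. For admissible weights under (A1)--(A3), the worst-case error exponent is exactly $1/(R+1)$. In Sec.~\ref{sec:heuristic} we explain this exponent and state the results. In Sec.~\ref{sec:continuity} we prove a pathwise H\"older estimate. In Sec.~\ref{sec:speed} we deduce the rate and construct the examples showing that it cannot be improved.

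For constant $w$, fluid limits were proved at critical load in \cite{GPW} and in overload in \cite{PSW}. The rates in \cite{PW} concern a different question, the approach of the fluid model to equilibrium. Fluid and diffusion approximations for multiclass proportional sharing with reneging appear in \cite{Loeser}, and \cite{ABKR} treats priority rules through the regularity of a measure-valued map. We know of no earlier error bound or lower bound for the fluid limit of the present model.

Several tools are borrowed. The change of clock and the link with branching processes go back at least to Grishechkin \cite{Gri}. The closest work to Lemma~\ref{lem:avg} is by Lepsveridze and Mossel \cite{LM}, who find a sharp convergence threshold for averaging sequences with pointwise bounds on the weights. We need a polynomial rate, with decaying masses and an error at every step. Lemma~\ref{lem:disc} is a crude form of the discrepancy estimates in \cite{LS}, and the passage from deterministic to random examples is Le Cam's two-point argument \cite{LeCam}. Theorem~\ref{thm:const} uses the known effect of complex characteristic roots on branching processes, through Nerman's martingale \cite{Ner,IKM}.

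\section{A Heuristic Derivation of the Exponent}
\label{sec:heuristic}

Let $\Phi(x,s)$ solve $\partial_s\Phi=-w(\Phi)$ with $\Phi(x,0)=x$, stopped at zero, and put $\Phi(x,\infty)=0$. A job of size $x$ that arrives at scaled time $a$ has, at scaled time $t$, the remaining amount
\begin{equation}
\label{eq:job}
\Phi\Big(x,\int_a^t\frac{du}{\langle w,\bar\mu^r(u)\rangle}\Big).
\end{equation}
So all jobs age according to one clock.

Compare two copies of the queue, with clocks $S$ and $S'$, and put $\eta=S-S'$. Give job $i$, which arrives at $a_i$, the label $\eta(a_i)$. Its two remaining amounts differ by about $w(X_i)(\eta(a_i)-\eta(t))$. The workloads nearly agree, so each new label is nearly a weighted average of the labels present.

Suppose that a mass $M$ consists of two equal groups with mean labels $\pm z$. If one group has weight $R$ and the other has weight $1$, a new job gets the label $\pm\kappa z$. If the groups take turns at the larger weight, the total error $Mz$ obeys $d(Mz)=\kappa z\,dM$, so it grows like $M^\kappa$. An error $D$ made when the mass is $D$ thus becomes $D^{1-\kappa}$ when the mass is $1$. For $D=r^{-1/2}$ this is $r^{-1/(R+1)}$.

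To state the results, call a measure $\Lambda$ on $[0,T]\times(0,\infty)$ an \emph{input} if it is a finite sum of product measures and $\|\Lambda\|=\int e^{\beta x}\Lambda(da,dx)<\infty$. The coordinates are arrival time and size, and initial jobs arrive at time $0$. Its workload is
\[
W_\Lambda(t)=\sup_{0\le s\le t}\Big\{\int_{[s,t]\times(0,\infty)}x\,d\Lambda-(t-s)\Big\}.
\]
A \emph{clock} is a continuous nondecreasing function $S$ on $[0,T]$. Let $\mu_{\Lambda,S}(t)$ be the image of $\Lambda$, restricted to $a\le t$, under $(a,x)\mapsto\Phi(x,S(t)-S(a))$, with mass at zero removed.

\begin{defn}
A measure-valued path $\mu$ is a solution for $\Lambda$ if $\langle\chi,\mu(t)\rangle=W_\Lambda(t)$ for all $t$, and $\sup_t d(\mu(t),\mu_{\Lambda,S_k}(t))\to0$ for some clocks $S_k$.
\end{defn}

The limit allows the clock to run infinitely fast when the queue is empty. Let $\bar\mu$ denote the solution for $\delta_0\otimes\Theta+dA\otimes\nu$. Formal differentiation, with work conservation forcing $dS/dt=1/\langle w,\bar\mu\rangle$, gives
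\[
d\langle f,\bar\mu(t)\rangle=-\frac{\langle f'w,\bar\mu(t)\rangle}{\langle w,\bar\mu(t)\rangle}\,dt+\langle f,\nu\rangle\,dA(t),
\]
which for linear $A$ is the equation of \cite{Lu}.

A \emph{staircase} is a Borel subset of $[0,t]\times(0,\infty)$, for some $t\le T$, that is closed under increasing either coordinate within that strip. The \emph{discrepancy} of two inputs is the supremum of $|\Lambda(V)-\Lambda'(V)|$ over staircases $V$.

\begin{thm}
\label{thm:path}
Let $w$ be admissible. Every input has exactly one solution. If $\|\Lambda\|,\|\Lambda'\|\le K_0$ and the discrepancy is at most $D\in(0,1/2]$, then the solutions satisfy
\begin{equation}
\label{eq:holder}
\sup_{t\le T}d(\mu(t),\mu'(t))\le C\,D^{2/(R+1)}\log^2(1/D),
\end{equation}
where $C$ depends only on $w$, $\beta$ and $K_0$.
\end{thm}

\begin{thm}
\label{thm:rate}
(i) For admissible $w$, under (A1)--(A3),
\[
\sup_{t\le T}d(\bar\mu^r(t),\bar\mu(t))=O_P\big(r^{-1/(R+1)}\log^4r\big).
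\]
(ii) For every $R>1$ and $\epsilon>0$, there are a smooth $w:[0,\infty)\to[1,R]$ with $R(w)=R$, a fixed job size, and a bounded function $\lambda\ge0$ on $[0,1]$ with the following property. For Poisson arrivals with rate $\lambda(t/r)$ and an empty start,
\[
P\Big[\sup_{t\le1}d(\bar\mu^r(t),\bar\mu(t))\ge r^{-1/(R+1)-\epsilon}\Big]\to1 .
\]
For this $w$, the exponent in \eqref{eq:holder} cannot be raised by $2\epsilon$.
\end{thm}

For $R=1$ the exponent $1/2$ is also optimal, by the central limit theorem for the workload. The examples in (ii) use bursts of overload. Slow convergence occurs with a constant arrival rate as well.

\begin{thm}
\label{thm:const}
For every $\epsilon>0$, there are a smooth weight bounded between positive constants and an overloaded M/D/1 queue, started empty, whose scalings satisfy, with positive probability,
\[
d(\bar\mu^r(1),\bar\mu(1))\ge r^{-\epsilon}\quad\text{for all large }r.
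\]
For some $\epsilon<1/2$, the weight can be chosen with values in $[1,6]$.
\end{thm}

\section{The Existence, Uniqueness and Continuity of the Fluid Limit}
\label{sec:continuity}

The following lemma shows that no arrangement of labels amplifies an error at a faster polynomial rate than the two groups of Sec.~\ref{sec:heuristic}.

\begin{lemma}
\label{lem:avg}
Let $\Delta,\ell,M>0$ and $\eta_1,\dots,\eta_N\in\mathbb R$. For $i<j\le N$, let $m_{ij}\ge0$ be nonincreasing in $j$, with $\sum_i m_{ij}\le M$. Put
\[
P_j=\sum_{i<j}m_{ij}(\eta_i-\eta_j)^+,\qquad Q_j=\sum_{i<j}m_{ij}(\eta_j-\eta_i)^+ .
\]
Suppose that for every $j$,
\begin{itemize}
\item[(a)] $P_j\le RQ_j+\Delta$ and $Q_j\le RP_j+\Delta$;
\item[(b)] among the $i<j$ with $m_{ij}>0$, either all have $\eta_i-\eta_j\le\ell$ or all have $\eta_j-\eta_i\le\ell$.
\end{itemize}
Then $P_N+Q_N\le C_R\,\Delta\,y^\kappa(1+\log y)$, where $y=\max(1,\ell M/\Delta)$.
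\end{lemma}

\begin{proof}
For $a,b\ge0$, put $\psi=(a^2+2Rab+b^2)^{1/2}$, so that $\psi\ge a+b$. For $b>0$ we have $\partial_a\psi=(a+Rb)/\psi\ge1$ and
\[
(1+\kappa)\frac{\partial_a\psi}{\psi}-\frac{R}{b+Ra}=\frac{R\kappa\,(a-b)^2}{\psi^2(b+Ra)}\ge0 .
\]
Let $\psi_0=\Delta/(R\ell)$. Let $g(z)=1$ for $z\le1$ and $g(z)=z^\kappa(1+\log z)$ for $z\ge1$, and define the symmetric function $F(a,b)=3\Delta\,\psi\,g(\psi/\psi_0)$. Its right derivative satisfies
\begin{equation}
\label{eq:F}
\partial_aF\ge3\Delta\ \text{ if }\psi<\psi_0,\qquad
\partial_aF\ge\frac{RF}{b+Ra}+3\Delta\ \text{ if }\psi\ge\psi_0 .
\end{equation}

A \emph{$j$-selection} is a nonnegative vector $u=(u_1,\dots,u_j)$ with $u_i\le m_{ij}$ for $i<j$. The last entry is unrestricted. With $|u|=\sum_i u_i$, we claim that any two $j$-selections satisfy
\begin{equation}
\label{eq:inv}
H(u,v):=\sum_{i,k}u_iv_k(\eta_i-\eta_k)\le F(|u|,|v|).
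\end{equation}
For $j=1$ the left side vanishes. For $j>1$, a $j$-selection with last entry zero is a $(j-1)$-selection, so by induction \eqref{eq:inv} holds when $u_j=v_j=0$.

Fix a $j$-selection $v$, and suppose that \eqref{eq:inv} holds for all $u$ with $u_j=0$. We show that it holds for all $u$. Translate the labels so that $\eta_j=0$. We may assume that $b=|v|>0$. With $s=-\sum_k v_k\eta_k$,
\[
H(u,v)=b\sum_i u_i\eta_i+|u|s,\qquad s\le Q_j\le RP_j+\Delta .
\]
Let $u^0$ have entries $m_{ij}$ where $\eta_i>0$ and zero elsewhere, and let $a_0=|u^0|$. If $|u|\le a_0$, move the mass $u_j$ to unused capacity at positive labels. This preserves $|u|$ and does not decrease $H$, so \eqref{eq:inv} follows.

If $|u|>a_0$, use $H(u,v)\le bP_j+|u|s$. It suffices to show that the line $a\mapsto bP_j+as$ stays at or below $F(a,b)$ for $a\ge a_0$. At $a_0$ it equals $H(u^0,v)\le F(a_0,b)$. Suppose that it meets $F$ at some $a\ge a_0$.
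\begin{itemize}
\item If $\psi\ge\psi_0$ there, then $(b+Ra)s\le b(RP_j+\Delta)+Ras=RF+b\Delta$.
\item If $\psi<\psi_0$, then (b) gives either $P_j\le\ell a_0\le\ell\psi_0$ or $s\le\ell b\le\ell\psi_0$. Either way $s\le2\Delta$.
\end{itemize}
By \eqref{eq:F}, $s<\partial_aF$ at every meeting point, so the line cannot cross above $F$.

Apply this step first to every $v$ with $v_j=0$. Then change the signs of all labels, exchange $u$ and $v$, and apply it again. This proves \eqref{eq:inv}.

Finally, take $j=N$. Let $u$ select all the mass with labels above $\eta_N$, and $v$ all the mass with labels below. Choose $u_N,v_N$ so that $|u|=|v|=M$. Then \eqref{eq:inv} reads $M(P_N+Q_N)\le F(M,M)$, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Put $L=\log(1/D)$. We begin with three observations.

First, the sets $[s,t]\times(y,\infty)$ and $\{(a,x):a\le t,\ \Phi(x,S(t)-S(a))>y\}$ are staircases contained in $\{x>y\}$. Hence, for every $t$ and every clock $S$,
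\begin{equation}
\label{eq:same}
|W_\Lambda(t)-W_{\Lambda'}(t)|+d(\mu_{\Lambda,S}(t),\mu_{\Lambda',S}(t))
\le2\int_0^\infty\min(D,K_0e^{-\beta y})\,dy\le CDL .
\end{equation}

Second, call an input \emph{discrete} if it consists of finitely many atoms with rational masses. Every input is a limit, in discrepancy, of discrete inputs with no larger norm. Indeed, the sections of a staircase are intervals, so it is enough to approximate each factor of a product measure uniformly over intervals, rounding sizes and masses down.

Third, a discrete input is the scaled input of an actual queue, and the scaled state of that queue is a solution. To see this, use the clocks $S_k(t)=\int_0^t\min(k,1/\langle w,\bar\mu^r(u)\rangle)\,du$. Each remaining amount decreases to \eqref{eq:job} as $k\to\infty$, uniformly in time by Dini's theorem.

Now let $\mu,\mu'$ be any solutions for $\Lambda,\Lambda'$. By the first two observations, there are one discrete input $\Lambda^*$ with $\|\Lambda^*\|\le K_0$ and two clocks $S,S'$ such that $\mu_{\Lambda^*,S}$ and $\mu_{\Lambda^*,S'}$ are uniformly within $CDL$ of $\mu$ and $\mu'$. Their first moments then differ by at most $CDL$ at all times.

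Delete the atoms of size greater than $B=1+2L/\beta$, and replace every remaining amount $X$ by $(X-D)^+$. This changes each path by at most $CD$. Fix $t$. List the retained atoms $(a_i,x_i)$ with $a_i\le t$ in order of arrival, for $i=1,\dots,N-1$, with masses $p_i$, and put $a_N=t$. Define
\[
\eta_i=S(a_i)-S'(a_i),\quad u_{ij}=S(a_j)-S(a_i),\quad v_{ij}=S'(a_j)-S'(a_i),
\]
so that $v_{ij}-u_{ij}=\eta_i-\eta_j$. Let $\tilde w(x)=\sup_{0<y\le x}w(y)$, so that $w\le\tilde w\le Rw$, and put
\[
k_i(s)=\tilde w(\Phi(x_i,s))\,{\bf 1}_{\{\Phi(x_i,s)>D\}},\qquad
m_{ij}=p_i\int_0^1k_i\big((1-z)u_{ij}+zv_{ij}\big)\,dz .
\]
Each $k_i$ is nonincreasing and vanishes from $\ell=\int_D^Bdx/w(x)\le CL$ onward. Hence $m_{ij}$ is nonincreasing in $j$. Also $\sum_i m_{ij}\le K_0\sup w$.

At time $a_j$, the truncated work of atom $i$ under $S$, minus that under $S'$, equals
\[
\xi_{ij}\,m_{ij}(\eta_i-\eta_j)\qquad\text{for some }\xi_{ij}\in[1/R,1].
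\]
Atoms arriving exactly at $a_j$ contribute no difference. The sum of these terms over $i<j$ is therefore at most $CDL$ in absolute value. This gives (a), with $\Delta$ a constant multiple of $DL$.

If (b) failed, there would be $i,i'$ with $u_{ij}<\ell<v_{ij}$ and $v_{i'j}<\ell<u_{i'j}$. Then atom $i$ would be strictly younger than atom $i'$ on one clock and strictly older on the other, which is impossible.

The distance at time $t$ is at most $P_N+Q_N+CDL$. Lemma~\ref{lem:avg}, with $y\le C/D$, bounds this by $CD^{1-\kappa}L^2$. This is \eqref{eq:holder}, and uniqueness follows by letting $D\to0$.

For existence, approximate $\Lambda$ by discrete inputs. By \eqref{eq:holder}, the tail functions of their solutions converge in $L^1$, uniformly in $t$. The limits are bounded and nonincreasing, so they are tails of finite measures. By \eqref{eq:same}, the limiting path is a solution for $\Lambda$.
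\end{proof}

\section{Speed of Convergence to the Fluid Limit}
\label{sec:speed}

Theorem~\ref{thm:rate} rests on two lemmas. The first bounds the noise in the input. The second gives a small change of input that the queue amplifies almost as much as \eqref{eq:holder} permits.

\begin{lemma}
\label{lem:disc}
Under (A1)--(A3), the scaled input of system $r$ has norm $O_P(1)$, and its discrepancy from $\delta_0\otimes\Theta+dA\otimes\nu$ is $O_P(r^{-1/2}\log^{3/2}r)$.
\end{lemma}

\begin{lemma}
\label{lem:pair}
Let $R>1$ and $0<\sigma<\kappa$. There are a smooth $w:[0,\infty)\to[1,R]$ with $R(w)=R$, a job size $B$, and constants $\theta\in(\sigma,1)$, $\gamma\in(0,1]$, $\alpha>1$, $T_0>2$ and $c>0$ such that, for every small $\delta>0$, there are rates $\lambda_\delta,\lambda'_\delta:[0,T_0]\to[0,\alpha+1]$ with the following properties.
\begin{itemize}
\item[(I)] They equal $\alpha$ and $\alpha+\gamma\delta$ on $[0,1]$, and they agree afterwards.
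\item[(II)] Both rates and both workloads vanish on $[T_0-1,T_0]$.
\item[(III)] The solutions for these rates, with size $B$ and an empty start, satisfy $\sup_t d(\mu(t),\mu'(t))\ge c\,\delta^{1-\theta}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
The norm bound follows from (A1)--(A3) and the law of large numbers. Sections of staircases are intervals, so the initial jobs and the replacement of $dA\otimes\nu$ by $d\bar E^r\otimes\nu$ contribute $O_P(r^{-1/2})$ to the discrepancy.

Choose a power of four $K\asymp r$ that exceeds the number of arrivals with probability tending to one. Write the $i$-th size as a nondecreasing function of a uniform variable $U_i$, with the $U_i$ independent. A staircase then pulls back to a staircase in $\{1,\dots,K\}\times(0,1)$. We must compare the number of points $(i,U_i)$ in it with its measure, which is counting measure times length.

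At level $j$, divide this space into a $2^j\times2^j$ grid of equal rectangles. Stop at the last level $j_*$ with $K4^{-j_*}\ge\log K$. By Bernstein's inequality and a union bound, with probability tending to one, every rectangle of every level $j\le j_*$ has a count within $C2^{-j}\sqrt{K\log K}$ of its measure.

A staircase cuts at most $3\cdot2^j$ rectangles of level $j$: at most one column at its right edge, and at most one more on each diagonal. It is therefore a disjoint union of at most $6\cdot2^j$ rectangles of each level $j\le j_*$ and a subset of at most $3\cdot2^{j_*}$ rectangles of level $j_*$. Each level, and the last subset, contributes $O(\sqrt{K\log K})$. Sum over the $O(\log K)$ levels and divide by $r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
\emph{The weight.} Let $c_j=R$ for even $j$ and $c_j=1$ for odd $j$. Then $\sum_{j\ge1}c_jy^j=(y+Ry^2)/(1-y^2)$. As $q\downarrow1$, the ratio of its values at $-q^{-\sigma}$ and $q^{-1}$ tends to $\kappa/\sigma>1$. So we can fix $q>1$, and then an even $J\ge2$, such that $p(y)=\sum_{j=1}^Jc_jy^j$ satisfies $p(-q^{-\sigma})>p(q^{-1})$. Since $p(-q^{-1})<p(q^{-1})$, there is $\theta\in(\sigma,1)$ with
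\begin{equation}
\label{eq:root}
p(-q^{-\theta})=p(q^{-1}).
\end{equation}
Take a smooth $k:\mathbb R\to[1,R]$ of period two that equals $c_j$ on $[j-\frac14,j+\frac14]$. With $\ell=J+\frac12$, define
\begin{equation}
\label{eq:weight}
w\Big(\int_s^\ell k(u)\,du\Big)=k(s)\quad(s\le\ell),\qquad B=\int_0^\ell k(u)\,du .
\end{equation}
Then $w$ is smooth and $R(w)=R$. A job whose age on the clock is $s$ has remaining amount $\phi(s)=\int_{s\wedge\ell}^\ell k(u)\,du$. It has weight $k(s)$ until it leaves at age $\ell$.

\emph{Clocks in a busy period.} Consider a bounded rate $\lambda$ whose workload is positive on $(0,t^*)$, where $t^*>1$. The discrete queues approximating this input have total weight at least their workload divided by $B$. Their clocks are thus eventually uniformly Lipschitz on each compact subset of $(0,t^*)$. By the Arzel\`a--Ascoli theorem, there is a continuous nondecreasing $S$ on $(0,t^*)$, with $S(1)=0$, such that $\mu(t)$ is the image of $\lambda(a)\,da$ on $(0,t]$ under $a\mapsto\phi(S(t)-S(a))$. This map is monotone, and $\phi$ is strictly decreasing where positive, so the solution determines $S$. In particular, later arrivals do not affect the earlier part of the clock.

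\emph{The arrival rates.} Put $\alpha=10q$, so that $\alpha B>1$. Let $N$ be the largest integer with $\delta q^N\le1$. Let $\lambda_\delta$ equal $\alpha$ on $[0,1]$ and on the bursts
\[
I_n=[t_n,\ t_n+\delta q^n/\alpha],\qquad n=1,\dots,N,
\]
and zero elsewhere. Here $t_n$ is defined recursively as the first time at which $S=n$. It falls within the first busy period, since the latest arrivals cannot all leave before $S$ reaches $n-1+\ell$. We also have
\begin{equation}
\label{eq:width}
n\le S\le n+\tfrac1{10}\quad\text{on }I_n .
\end{equation}
Indeed, for $n\ge2$, burst $n-1$ remains present while $S\le n+1$. An advance $s$ of the clock gives it at least $\delta q^{n-1}s$ units of service, and only $\delta q^n/\alpha$ units are available during $I_n$. For $n=1$ and small $\delta$, use instead the fixed positive mass that arrived during $[0,1]$ with $S>-\frac12$.

Define $\lambda'_\delta$ by (I), and use primes for its solution, clock and workload. Both inputs arrive within one busy period and have mass at most $\alpha+1+q/(q-1)$. This gives (II) for a fixed $T_0$. From time $1$ to the end of $I_N$,
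\begin{equation}
\label{eq:gap}
W'(t)-W(t)=\gamma\delta B .
\end{equation}
It remains to follow $\eta=S-S'$.

\emph{The first $J$ bursts.} Let $\Gamma(s)=\langle\Phi(\cdot,s),\mu(1)\rangle$. This function does not depend on $\delta$. It is continuous, strictly decreasing on $[0,\ell]$, and zero afterwards. Since $\Phi(\cdot,s)$ is $R$-Lipschitz, Theorem~\ref{thm:path} shows that the corresponding function for $\mu'(1)$ tends uniformly to $\Gamma$ as $\delta\to0$. The first $J$ bursts carry $O(\delta)$ work. Hence \eqref{eq:gap} gives $\Gamma(S(t))-\Gamma(S'(t))\to0$, uniformly from time $1$ to the end of $I_J$. On that interval $S\le J+\frac1{10}<\ell$, so $\eta\to0$ uniformly there.

\emph{The later bursts.} For $n\le J$, let $\eta_n$ be the average of $\eta$ over $I_n$. For $n>J$, define $\eta_n$ by
\begin{equation}
\label{eq:rec}
\sum_{j=1}^Jc_jq^{n-j}(\eta_n-\eta_{n-j})=\gamma B .
\end{equation}
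Thus $\eta_n$ is a convex combination of its $J$ predecessors plus $\gamma_1q^{-n}$, where $\gamma_1=\gamma B/p(q^{-1})$. Fix $\gamma$ so small that $\gamma_1/(q-1)\le\frac1{40}$. For small $\delta$, all $|\eta_n|$ are at most $\frac1{20}$, and so is $|\eta|$ on $I_1,\dots,I_J$.

We show by induction that $\eta=\eta_n$ throughout $I_n$ for $J<n\le N$. Let $t\in I_n$, and suppose that $|\eta|\le\frac1{15}$ on $[t_n,t]$. By \eqref{eq:width}, jobs of burst $n-j$ have ages within $\frac1{10}+\frac2{15}<\frac14$ of $j$ on both clocks. For $j\le J$, $\phi$ is linear there with slope $-c_j$. The older bursts and the arrivals of $[0,1]$ have left both systems. Consequently,
\begin{equation}
\label{eq:lin}
W'(t)-W(t)=\delta\sum_{j=1}^Jc_jq^{n-j}(\eta(t)-\eta_{n-j})+R\alpha\int_{t_n}^t(\eta(t)-\eta(a))\,da .
\end{equation}
At $t=t_n$, regard the primed workload as a function of the unknown value $\eta(t_n)$, with the clock readings at earlier arrivals held fixed. This function is nondecreasing, and on $[-\frac1{15},\frac1{15}]$ it is given by \eqref{eq:lin} and is strictly increasing. So \eqref{eq:gap} and \eqref{eq:rec} force $\eta(t_n)=\eta_n$. As long as \eqref{eq:lin} applies, it now reads
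\[
0=\delta q^np(q^{-1})(\eta(t)-\eta_n)+R\alpha\int_{t_n}^t(\eta(t)-\eta(a))\,da .
\]
At the first time that $|\eta-\eta_n|$ reached any level in $(0,\frac1{60}]$, both terms would be nonzero with the same sign. This is impossible, and the induction is complete.

\emph{Amplification.} Put $\zeta=-q^{\theta-1}$. By \eqref{eq:root}, we can factor
\[
1-\frac{p(z/q)}{p(1/q)}=(1-\zeta z)\sum_{i=0}^{J-1}v_iz^i ,
\]
and setting $z=1$ gives $\sum_i v_i=0$. Let $Y_n=\sum_i v_i\eta_{n-i}$. Then \eqref{eq:rec} becomes $Y_n=\zeta Y_{n-1}+\gamma_1q^{-n}$, so
\[
\zeta^{-N}Y_N=\zeta^{-J}Y_J+\gamma_1\sum_{n=J+1}^N(-q^{-\theta})^n .
\]
The first term on the right tends to zero with $\delta$. The alternating sum has absolute value at least $q^{-\theta(J+1)}(1-q^{-\theta})$. Hence $|Y_N|\ge c\,q^{(\theta-1)N}\ge c\,\delta^{1-\theta}$. Because $\sum_i v_i=0$, some $1\le i<J$ satisfies $|\eta_N-\eta_{N-i}|\ge c\,\delta^{1-\theta}$, with a smaller $c$.

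At time $t_N$, the two states are images of the same measure on arrival times under nondecreasing maps. Their distance is therefore the integral of the absolute difference of these maps. Burst $N-i$ has mass at least $q^{-J}$, and on it the difference is at least $|\eta_N-\eta_{N-i}|$. This proves (III).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The path $\bar\mu^r$ is the solution for the scaled input of system $r$. So (i) follows from Theorem~\ref{thm:path} and Lemma~\ref{lem:disc}.

For (ii), apply Lemma~\ref{lem:pair} with $\sigma\ge\kappa-2\epsilon$, so that
\begin{equation}
\label{eq:exp}
1-\theta<\frac2{R+1}+2\epsilon .
\end{equation}
Replacing a rate $\lambda(t)$ by $\lambda(t/h)$ replaces its solution $\mu(t)$ by $h\mu(t/h)$, so the length of the horizon is immaterial. The two inputs of the lemma have bounded norms and discrepancy $\gamma\delta$. This proves the assertion about \eqref{eq:holder}.

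For each $m\ge m_0$, put $\delta=2^{-m}$ and $h=m^{-3}$. Form $m$ blocks with rate $\lambda_\delta(\cdot/h)$ and $m$ blocks with rate $\lambda'_\delta(\cdot/h)$, each of length $hT_0$. Lay all blocks end to end in order of $m$. For large $m_0$ they fit in $[0,1]$, and they define $\lambda$, which is zero afterwards. By (II) and uniqueness, $\bar\mu$ agrees on each block with the solution for that block.

Given $r$, choose $m$ with $4^{m-1}<r\le4^m$. The scaled workload is uniformly within $O_P(r^{-1/2})$ of the fluid workload. Each block of index at most $m$ ends with an interval of length at least $m^{-3}\gg r^{-1/2}$ that has no arrivals and no fluid workload. So, with probability tending to one, the queue is empty at the start of every block of index $m$. It then coincides on those blocks with $2m$ independent queues, each started empty and fed by its own block.

Compare two of these queues, one of each kind. Their arrival laws differ only in the number of jobs in the opening interval, which is Poisson with mean $rh\alpha$ or $rh(\alpha+\gamma\delta)$. By the Hellinger bound, Poisson laws with means $a$ and $b$ are within $|\sqrt a-\sqrt b|$ in total variation. Here this is at most $\delta\sqrt{rh}\le\sqrt h\le\frac12$. The two queues can thus be coupled to have the same path with probability at least $\frac12$.

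By (III), any one path is at uniform distance at least $\frac c2h\delta^{1-\theta}$ from one of the two solutions. So for one of the two kinds, the error is at least this large with probability at least $\frac14$. Among its $m$ independent copies, at least one has such an error with probability at least $1-(3/4)^m$. Finally, $h\delta^{1-\theta}\asymp r^{-(1-\theta)/2}/\log^3r$, and \eqref{eq:exp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
We may assume that $\sigma=1-\epsilon\in(\frac12,1)$. Choose a smooth, even, $2\pi$-periodic $b\ge1$ whose coefficients $b_j=\frac1{2\pi}\int_{-\pi}^\pi b(u)\cos(ju)\,du$ satisfy $b_1>\sigma b_0$. A sufficiently high, narrow peak at zero achieves this. The function equal to $6$ for $|u|<\pi/3$ and to $1$ on the rest of the period has $b_1/b_0=15\sqrt3/(16\pi)>\frac12$, and smoothing it will give the last assertion.

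Put $k(s)=b(\omega s)$, $\hat k(z)=\int_0^\ell e^{-zs}k(s)\,ds$ and $G(z)=\int_0^\ell e^{-zs}ds$. Fix $\ell$ so large that $b_1G(\sigma)>b_0G(1)$. Since $b_1<b_0$, the function $b_1G(z)-b_0G(1)$ has a zero in $(\sigma,1)$. It is the locally uniform limit of $\hat k(z+i\omega)-\hat k(1)$ as $\omega\to\infty$. By Hurwitz's theorem, we can fix $\omega$ and a complex $z$ with
\[
\hat k(z)=\hat k(1),\qquad \sigma<\operatorname{Re}z<1 .
\]

Define $w$ and $B$ by \eqref{eq:weight}, and $\phi$ as before. Take the arrival rate $\alpha=1/\hat k(1)$, so that $\alpha B>1$. The function $S(t)=\log t$ gives the workload
\[
\alpha t\int_0^\infty e^{-u}\phi(u)\,du=(\alpha B-1)t ,
\]
and it is approximated by the clocks $\log\max(t,1/n)$. So it gives the solution, and $\bar\mu(1)$ is the image of $\alpha e^{-u}du$ under $\phi$. Define a complex Lipschitz function $f$ on $[0,B]$, with $f(0)=0$, by
\[
f(\phi(u))=\alpha\int_u^\ell e^{-z(v-u)}k(v)\,dv\qquad(0\le u\le\ell).
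\]
By Fubini's theorem, $\langle f,\bar\mu(1)\rangle=\alpha^2(\hat k(z)-\hat k(1))/(1-z)=0$.

Now follow the first busy period of the unscaled queue on its own clock. Let $0=s_0<s_1<\cdots$ be the clock readings at arrivals. Real time passes at a rate equal to the total weight, so the $s_i$ have intensity $\alpha\sum_i k(s-s_i){\bf 1}_{\{0<s-s_i<\ell\}}$. They are thus the birth times of a branching process with Poisson offspring. Summing over generations gives
\begin{equation}
\label{eq:gen}
E\sum_ie^{-\vartheta s_i}=\sum_{n\ge0}(\alpha\hat k(\vartheta))^n<\infty\qquad(\vartheta>1).
\end{equation}
Since $\alpha\hat k(z)=1$, the process $M(s)=e^{-zs}\sum_{s_i\le s}f(\phi(s-s_i))$ equals $1$ plus the integral of $e^{-zu}$ over $(0,s]$ against the compensated birth process. By \eqref{eq:gen} with $\vartheta=2\operatorname{Re}z$, it is an $L^2$-bounded martingale of mean one. With positive probability its limit is nonzero, and then the busy period never ends.

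On that event, let $s$ be the clock reading at real time $r$. Choose $\vartheta>1$ with $\operatorname{Re}z/\vartheta>\sigma$. The elapsed busy time is at most $B\,\#\{i:s_i\le s\}$, which is $O(e^{\vartheta s})$ almost surely by \eqref{eq:gen}. Thus $r=O(e^{\vartheta s})$, and for all large $r$,
\[
d(\bar\mu^r(1),\bar\mu(1))\ge c\,|\langle f,\bar\mu^r(1)\rangle|
=\frac cr\,e^{s\operatorname{Re}z}|M(s)|\ge r^{\sigma-1}.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Under (A1)--(A3), the fluid limit for the increasing weights of \cite{Lu} holds at rate $r^{-1/2}$ up to logarithms, at any load and with no lower bound on the total weight. For admissible weights with $R>1$, the exponent that can be guaranteed drops to exactly $1/(R+1)$. This is a worst case over weights and arrival rates, and a particular weight may do better. All our slow examples involve overload, and the distance $d$ does not control the number of jobs. We have not determined the logarithmic factors, or the best exponent for a given $R$ when the arrival rate is constant.

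\end{document}
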